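# The Memory Cost of Certified Minimax Unlearning: Tight Deletion Capacity and a Separation from Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a learner must store to support $(\epsilon,\delta)$-certified unlearning of a minimax model. Liu, Lou, Qin and Ren (2023) store the empirical saddle point and its two total Hessians, and report the same deletion capacity as for minimization. We show that the two problems separate, already for quadratic losses. With $n$ samples in dimension $d$, the best possible capacity at primal-dual risk $\gamma$ is $\Theta(\gamma n)$. Convex quadratic minimization attains it with $\widetilde O(d\,\mathrm{poly}(1/\gamma))$ bits. Bilinear games can require $\Omega(d^2)$ bits, even when the saddle point and both total Hessians are stored exactly and for free. If the primal-dual coupling has norm at most $\beta$ and the learner stores $r$ bits per parameter, we prove that the capacity is
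$$\Theta\Big(n\min\big\{\gamma,\ (\gamma\log r/\beta)^2\big\}\Big)$$
for $r\ge\mathrm{poly}(1/\gamma,\log(n/\delta))$ and suitably large $d$ and $n$. We also show that the saddle point and total Hessians alone allow only $O(n\epsilon/\sqrt d)$ deletions. Hence the capacity $n/d^{1/4}$ claimed for this memory cannot be attained by any unlearning algorithm.

## 1 Introduction

A minimax model is trained as a game between a primal variable $\omega$ and a dual variable $\nu$. Certified unlearning removes up to $m$ of its $n$ training records, so that the result is indistinguishable from a model trained without them. The unlearning algorithm sees the deleted records and a stored summary, but not the retained data. Its *deletion capacity* is the largest $m$ it can serve at a given population risk.

Liu et al. (2023) initiated the certified theory for minimax models. Their summary consists of the saddle point and the two total Hessians, which are the Schur complements of the full Hessian. They state a capacity of order $n/d^{1/4}$, equal to that of Sekhari et al. (2021) for standard statistical learning (STL), and ask whether it is tight. For convex-concave losses, their risk bound contains a term $\sqrt{m/n}$.

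This raises two questions. Do the total Hessians record enough about the interaction between the players? If not, how much more must be stored, and is it more than minimization needs? We answer both for quadratic losses (Table 1). These satisfy the assumptions of Liu et al., so our lower bounds apply to their setting.

**Table 1.** *Summary of results. SC-SC means strongly-convex-strongly-concave and C-C means convex-concave. The first three rows treat $\gamma,\epsilon,\delta$ as constants. The last two are under the conditions of Theorem 4.*

| Model | Losses | Memory | Deletion capacity | Reference |
|---|---|---|---|---|
| STL | smooth, convex | minimizer, Hessian | $\Omega(n/d^{1/4})$ | Sekhari et al. |
| Minimax | smooth, SC-SC | saddle point, total Hessians | $\Omega(n/d^{1/4})$, claimed | Liu et al. |
| Minimax | quadratic, SC-SC | saddle point, total Hessians | $O(n/d^{1/2})$ | **Theorem 1** |
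| STL | quadratic, convex | $rd$ bits | $\Theta(\gamma n)$ | **Theorem 4** |
| Minimax | quadratic, C-C | $rd$ bits, with or without total Hessians | $\Theta(n\min\{\gamma,(\gamma\log r/\beta)^2\})$ | **Theorem 4** |

We make four contributions.

- *Total Hessians do not suffice:* With the memory of Liu et al., no unlearning algorithm improves on differential privacy by more than a factor $O(\sqrt{\log(1/\delta)})$. We locate the faulty step in their analysis. Their rates can be recovered by storing the full Hessian.
- *Memory lower bound:* For bilinear games in high dimension, risk $\gamma$ under $m$ deletions requires $d\exp(\Omega(\beta\sqrt{m/n}/\gamma))$ further bits, once this exponent exceeds a constant. The learner may be arbitrary and randomized.
- *Matching algorithm:* We attain the same exponent for all convex-concave quadratics. Thus $r$ bits per parameter improve the term $\sqrt{m/n}$ by a factor $\Theta(\log r)$, until it reaches $m/n$.
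- *Separation from minimization:* For every $\eta>0$, there are problem sizes at which optimal capacity needs $\Omega(d^2)$ bits for bilinear games and only $O(d^{1+\eta})$ bits for convex quadratic minimization.

## 2 Related work

**Deletion capacity.** Sekhari et al. (2021) introduced the notion and analyzed a noisy Newton step. Suriyakumar and Wilson (2022) avoid updating the Hessian, and Qiao et al. (2025) replace it with one stored vector per record. Huang and Canonne (2023) determine the capacity of unlearning through differential privacy. Allouah et al. (2025) and Regehr et al. (2026) obtain dimension-free rates for strongly convex minimization with access to the retained data. The latter also prove lower bounds, which hold for unlimited storage and so do not measure its cost.

**Memory lower bounds.** Ghazi et al. (2023) and Cherapanamjeri et al. (2025) study the space needed to unlearn hypothesis classes. The closest work is that of Radić et al. (2026), who bound the information that a given learner must keep in order to reproduce its retraining targets. They, and Cheng et al. (2027), use datasets that share a summary and a deletion request but retrain differently. Our Theorem 1 starts from that idea. Jayraj et al. (2026) use requests that expose hidden random vectors to bound the state of exact unlearning after data curation. Our Theorem 2 also exposes hidden vectors, but it prescribes neither the learner nor its target.

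Quadratic space bounds are known for linear algebra in data streams (Clarkson and Woodruff, 2009), where they come from accuracy. Here a rounded saddle point of the original data is already accurate and takes $O(d\log(1/\gamma))$ bits. Our lower bound therefore comes from certification. We know of no earlier result separating the memory of minimax unlearning from that of minimization.

## 3 Preliminaries and Baseline Solution

### 3.1 Minimax Learning

Let $\mathcal W=\mathcal V$ be the unit ball of $\mathbb R^d$, and let $0\le\beta\le1$.

**Assumption 1.** A record is a tuple $z=(P,Q,B,a,b)$ with $0\preceq P,Q\preceq I$, $\|B\|\le\beta$ and $\|a\|,\|b\|\le1$. Up to an additive constant, its loss is
$$f(\omega,\nu;z)=\tfrac12\omega^\top P\omega+\nu^\top B\omega-\tfrac12\nu^\top Q\nu+a^\top\omega-b^\top\nu .$$

A record is *bilinear* if $P=Q=0$. When $\beta=0$, the game is a pair of independent convex quadratic minimization problems.

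Write $F$ for the mean loss under a distribution $\mathcal D$, and $F_S$ for the mean over a sequence $S$ of records.

**Definition 1 (Population primal-dual risk).** The weak and strong risks of a random output $(\hat\omega,\hat\nu)$ are
$$\triangle^w=\max_{\nu\in\mathcal V}\mathbb E F(\hat\omega,\nu)-\min_{\omega\in\mathcal W}\mathbb E F(\omega,\hat\nu),\qquad 
\triangle^s=\mathbb E\Big[\max_{\nu\in\mathcal V}F(\hat\omega,\nu)-\min_{\omega\in\mathcal W}F(\omega,\hat\nu)\Big].$$

Always $\triangle^w\le\triangle^s$. We prove lower bounds for $\triangle^w$ and upper bounds for $\triangle^s$.

**Notations.** Norms are Euclidean or spectral unless marked otherwise, and $\log$ is natural. Implicit constants are absolute unless stated otherwise. The total Hessians of a quadratic loss with $P,Q\succ0$ are $\mathtt D_{\omega\omega}=P+B^\top Q^{-1}B$ and $\mathtt D_{\nu\nu}=-Q-BP^{-1}B^\top$. Throughout, $1\le m<n$ and
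$$\alpha=m/n,\qquad u=\beta\sqrt\alpha/\gamma .$$

### 3.2 $(\epsilon,\delta)$-Certified Machine Unlearning

A *scheme* consists of two randomized maps. The learner maps a dataset $S$ to a state $T(S)$, which includes any trained model it keeps. The unlearner $\bar A$ receives the state, the length of $S$ and a request $U$, and returns a point of $\mathcal W\times\mathcal V$. A request lists positions of $S$ together with their records.

**Definition 2 (Certified unlearning; Sekhari et al., 2021).** A scheme is $(\epsilon,\delta)$-certified for $m$ deletions if the following holds for every $S$ of length $n$ and every $U$ with $|U|\le m$. The *actual output* $X=\bar A(U,T(S))$ and the *reference output* $X'=\bar A(\emptyset,T(S\setminus U))$ satisfy, for all measurable $O$,
$$\Pr[X\in O]\le e^\epsilon\Pr[X'\in O]+\delta,\qquad \Pr[X'\in O]\le e^\epsilon\Pr[X\in O]+\delta .$$

**Definition 3 (Deletion capacity).** A scheme has risk at most $\gamma$ under $m$ deletions if its actual output has risk at most $\gamma$ for every $\mathcal D$, with $S\sim\mathcal D^n$, and every rule that chooses a request of size at most $m$. The rule may depend on $S$ but not on the scheme's coins. The deletion capacity of a type of memory is the largest $m$ for which some certified scheme with that memory has risk at most $\gamma$.

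One bound holds regardless of memory. It is a two-point version of the argument of Regehr et al. (2026).

**Lemma 1.** *For $\epsilon\le1$ and $\delta\le10^{-3}$, every certified scheme with weak risk at most $\gamma$ under $m$ deletions has $m\le22\gamma n$.*

### 3.3 Baseline Solution: Unlearning from the Total Hessians

Let $\mathcal H_\lambda(S)$ consist of the saddle point and both total Hessians of $F_S+\frac\lambda2\|\omega\|^2-\frac\lambda2\|\nu\|^2$, as exact real numbers. Liu et al. store $\mathcal H_0(S)$ for SC-SC losses, and $\mathcal H_\lambda(S)$ with $\lambda>0$ for C-C losses.

**Theorem 1 (Deletion capacity of the total Hessians).** *Let $\beta=1$, $d\ge600$, $0<\epsilon\le1$ and $\delta\le10^{-4}\epsilon$, and consider only records with $P=Q=I$. Suppose that a scheme with state $\mathcal H_0(S)$ is certified and has weak risk at most $10^{-4}$ under $m$ deletions. Then*
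$$m\le 12\,n\epsilon/\sqrt d .$$
*This holds even if its outputs may leave $\mathcal W\times\mathcal V$.*

Adding Gaussian noise to the saddle point already gives capacity $\Omega(n\epsilon/\sqrt{d\log(1/\delta)})$ for large $n$.

Theorem 1 shows that Theorems 2 and 4 of Liu et al. cannot both hold. The error is in their closeness bound, Lemma 1. Its proof takes the gradient $\nabla_\omega F_{S\setminus U}$ to vanish at $(\omega^*_{S\setminus U},\mathtt V_S(\omega^*_{S\setminus U}))$, where $\mathtt V_S$ is the best response on the *full* data. Optimality gives this only for the best response on the *retained* data. The difference can have order $m/n$, whereas the claimed bound has order $m^2/n^2$.

**Remark 1 (Repair with the full Hessian).** Suppose, as Liu et al. do, that the losses are $\mu$-SC-SC and $L$-Lipschitz, with $\ell$-Lipschitz gradients and $\rho$-Lipschitz Hessians. Put $G=(\nabla_\omega f,-\nabla_\nu f)$, and let $x,x'$ be interior saddle points of $F_S,F_{S\setminus U}$. Then $nG_S(x')=\sum_{z\in U}G(x';z)$, so $\|x'-x\|\le Lm/(\mu n)$. The Taylor argument of Sekhari et al. now gives
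$$\Big\|x+\frac1n\nabla G_S(x)^{-1}\sum_{z\in U}G(x;z)-x'\Big\|\le\Big(\frac{\rho L^2}{2\mu^3}+\frac{\ell L}{\mu^2}\Big)\frac{m^2}{n^2}.$$
This restores the claimed order, but it uses the whole mixed block of the Hessian. We next ask whether a short supplement to $\mathcal H_\lambda(S)$ could replace that block.

## 4 Memory Lower Bound for Certified Minimax Unlearning

Section 4.1 explains the idea, Section 4.2 defines the hard games, and Section 4.3 states the bounds. Proofs for Sections 3, 4 and 5 are in Appendices A, B and C.

### 4.1 Intuition for the Lower Bound

Positive semidefinite Hessians cannot cancel, so a deletion can only remove curvature. Coupling matrices can cancel, so a deletion can create an interaction that was absent from the training loss.

We use $p$ pairs of records with couplings $\pm E_j$. Deleting the negative copies switches on the operator $E_j$. When a set $I$ of $k$ operators is on, the solution contains the normalized sum of hidden random vectors, one for each $q$-subset of $I$.

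Start with $k-q$ operators on, and let the request switch on a random set $J$ of $q$ more. A learner that sees only the retained data cannot distinguish $J$ from the other $q$-subsets of $I$. Its output must therefore correlate with the vector of $J$, and certification forces the same on the unlearner. Since $J$ is chosen after training, the state must hold information about nearly $\binom pq$ hidden vectors.

### 4.2 The Hard Bilinear Games

Let $\beta>0$, fix an integer $q\ge1$, and set
$$p=\lceil 2q/\alpha\rceil,\qquad k=2q+\lfloor1100\,qp^2\gamma^2/\beta^2\rfloor .$$
The hypotheses of Theorem 2 below ensure that
$$p\ge2k,\qquad d\ge2\sum_{t\le q}\binom pt. \tag{1}$$

**Levels.** Write $\mathbb R^d=X_0\oplus\dots\oplus X_q$. For $t<q$, the level $X_t$ has an orthonormal basis $e_K$ indexed by the $t$-subsets $K$ of $[p]$. The level $X_q$ has the vectors $e_K$ with $|K|=q$, together with all remaining coordinates.

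Define $E_je_K=e_{K\cup\{j\}}$ if $|K|<q$ and $j\notin K$. Let $E_j$ vanish on all other basis vectors, so $\|E_j\|\le1$. Let $R$ be an orthogonal matrix that acts only on $X_q$.

**Weights.** Put
$$\theta_t=\tfrac12\big((t+1)q\big)^{-1/4}\ \ (0\le t<q),\qquad \theta_q=\tfrac12,\qquad g_t=\sqrt{t(k-t+1)} .$$
Let $\Gamma$ act as $1$ on $X_0$ and as $g_t\theta_{t-1}/(2p\theta_t)$ on $X_t$ for $t\ge1$. Since $g_t\le k\le p$ and $\theta_{t-1}\le2\theta_t$, we have $\|\Gamma\|\le1$.

**Records.** We use the bilinear losses
$$f(\omega,\nu;z_j^\pm)=\pm\beta\,\nu^\top E_j\omega,\qquad f(\omega,\nu;z_0)=\beta\,\nu^\top(\theta_0e_\emptyset-\Gamma R^\top\omega).$$
For $I\subseteq[p]$, the distribution $\mathcal D_I$ gives relative weight $2p$ to $z_0$, weight $1$ to each $z_j^+$, and weight $1$ to each $z_j^-$ with $j\notin I$. Only $z_0$ depends on $R$.

The levels form a chain of linear constraints, a device familiar from oracle lower bounds (Ouyang and Xu, 2021).

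### 4.3 Analysis of the Hard Games

**Correlation of the reference output.** Put $N_0=\binom kq$.

**Lemma 2.** *Assume (1), $\epsilon\le1$ and $\delta\le10^{-3}$. Take a certified scheme with weak risk at most $\gamma$ under $m$ deletions. Fix $R$, a $k$-set $I$ and an integer $0\le l\le m$. Let $\omega'$ be the primal reference output on a sample from $\mathcal D_I^{\,n-l}$, and let $J$ be an independent uniform $q$-subset of $I$. Then*
$$\Pr\big[\langle\omega',Re_J\rangle\ge 1/(8\sqrt{N_0})\big]\ge0.0053 .$$

**Memory bound.** Transferring this correlation to the actual output gives our main result.

**Theorem 2 (Memory lower bound).** *There is an absolute constant $C_0\ge1$ with the following property. Let $\epsilon\le1$, $\delta\le10^{-3}$, $\lambda>0$ and $m\le\gamma n$. Suppose that a scheme for bilinear records is certified and has weak risk at most $\gamma$ under $m$ deletions, and that its state consists of $\mathcal H_\lambda(S)$ and $s$ further bits. Then*
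$$s\ \ge\ d\,\Big(\frac{u}{C_0\,q}\Big)^{2q},\qquad u=\frac{\beta\sqrt{m/n}}{\gamma},$$
*for every integer $1\le q\le u/C_0$ such that $d\ge(17/\alpha)^q$ and $m\ge300\sqrt{qn}$.*

When admissible, the choice $q=\lfloor u/(eC_0)\rfloor$ gives $s\ge de^{\Omega(u)}$. A constant $q$ gives the quadratic bound of Corollary 1.

**Remark 2 (SC-SC losses).** Adding $\frac\mu2\|\omega\|^2-\frac\mu2\|\nu\|^2$ to every record changes the risk by at most $\mu$. Theorem 2 therefore also holds for $\mu$-SC-SC quadratics with state $\mathcal H_0(S)$ and $s$ bits, with $\gamma+\mu$ in place of $\gamma$ in its conditions and bound.

## 5 Certified Minimax Unlearning with Matching Memory

The learner stores many short runs of the stochastic extragradient method (Korpelevich, 1976; Juditsky et al., 2011). The unlearner averages runs that used no deleted record. Keeping computations that avoid the deleted data is an idea of Bourtoule et al. (2021) and Ullah et al. (2021).

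Here a single run is not accurate. It is, however, an unbiased estimate of the full-batch trajectory on the retained data. With step size $\eta$, its variance grows by a factor $e^{O(\eta\beta^2/\gamma)}$, and it survives with probability $e^{-O(\alpha/(\eta\gamma))}$. Balancing these gives the exponent $u$.

Projections would destroy unbiasedness, so we handle the constraints by a grid of Lagrange multipliers. For $x=(\omega,\nu)$ and $\xi\in[0,3]^2$, define
$$G^\xi(x;z)=(\nabla_\omega f+\xi_1\omega,\ -\nabla_\nu f+\xi_2\nu),$$
$$V(\xi,x)=(\|\omega\|-1)_++(\|\nu\|-1)_++\xi_1(1-\|\omega\|)_++\xi_2(1-\|\nu\|)_+ .$$
Let $\Xi$ be a grid of mesh $\gamma^3$ in $[0,3]^2$. Reading $\sqrt\alpha/0$ as $\infty$, set
$$\eta=\min\{\tfrac1{24},\max\{\gamma,\sqrt\alpha/\beta\}\},\qquad \tau=\lceil1/(\eta\gamma)\rceil,$$
$$K_0=\lceil\gamma^{-10}e^{24u}\rceil,\qquad K_1=\big\lceil e^{4\alpha\tau}(2K_0+8\log(1/\delta))\big\rceil .$$
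These values are fixed in advance and are also used on shorter datasets.

**Algorithm 1 (Learning).** Perform $K_1$ independent runs, each as follows.

1. Draw positions $i_t,i_t'$ for $0\le t<\tau$, uniformly and with replacement.
2. For each $\xi\in\Xi$, start at $x_0=0$ and compute
$$y_t=x_t-\eta G^\xi(x_t;z_{i_t}),\qquad x_{t+1}=x_t-\eta G^\xi(y_t;z_{i_t'}).$$
3. Store the positions. For each $\xi$, store $\frac1\tau\sum_{t<\tau}y_t$, rounded to a fixed $\gamma$-net.

**Algorithm 2 (Unlearning).**

1. Discard every run that drew a position in $U$. If fewer than $K_0$ runs remain, output $0$.
2. For each $\xi$, let $\hat x(\xi)$ be the mean of the stored vectors over the first $K_0$ remaining runs.
3. Let $\hat\xi$ be the first minimizer of $V(\xi,\hat x(\xi))$ in $\Xi$. Output the projection of $\hat x(\hat\xi)$ onto $\mathcal W\times\mathcal V$.

**Theorem 3.** *Let Assumption 1 hold, with $0<\gamma\le1/2$, $0<\delta<1$ and $m\le\gamma n$. Algorithms 1 and 2 have the following guarantees.*

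*(a)* **Certification:** *They are $(0,\delta)$-certified for $m$ deletions.*

*(b)* **Population strong risk:** *$\triangle^s=O\big(\gamma+\sqrt{\log(2d)/n}\big)$.*

*(c)* **Memory:** *The state has $O\big((d+\log n)\,\gamma^{-17}e^{32u}\log(2/\delta)\big)$ bits.*

We have not optimized the numerical exponents. For minimization $u=0$, and the exponential factor disappears.

**Theorem 4 (Deletion capacity).** *There is an absolute constant $C$ with the following property. Suppose that $\epsilon\le1$, $0<\delta\le10^{-3}$, $0<\gamma\le1/C$, and*
$$r\ge\big(\log(n/\delta)/\gamma\big)^C,\qquad d\ge r^{C\log(1/\gamma)},\qquad n\ge C\gamma^{-4}\log d .$$
*Under Assumption 1, the deletion capacity with $rd$ bits is*
$$\Theta\Big(n\min\big\{\gamma,(\gamma\log r/\beta)^2\big\}\Big).$$
*This holds for both weak and strong risk, and whether or not $\mathcal H_\lambda(S)$, $\lambda>0$, is stored in addition.*

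**Corollary 1 (Separation from minimization).** *Fix an integer $q\ge1$, a constant $c\ge1$, $\epsilon\le1$ and $\delta=10^{-3}$. Let $1/\gamma\to\infty$ through the integers, with $n=\gamma^{-3}$, $m=\gamma n$ and $d=(17/\gamma)^q$.*

*(a) For convex quadratic minimization, certified unlearning with risk $O(\gamma)$ is possible with $O(d^{1+17/q})$ bits.*

*(b) For bilinear games with $\beta=1$, certified unlearning with weak risk $c\gamma$ requires $\Omega_{q,c}(d^2)$ bits, even in addition to $\mathcal H_\lambda(S)$.*

Part (b) is optimal up to a logarithm. One can round each record's coefficients to multiples of $1/(nd)$ and store their sums in $O(d^2\log(nd))$ bits. Subtracting the request and minimizing the duality gap of the resulting mean loss gives exact unlearning with risk $O(\alpha+\sqrt{\log(2d)/n})$.

## 6 Conclusion

For quadratic losses, the coupling between the players determines the memory cost of certified unlearning. The total Hessians do not capture it. In high dimension, the number of bits per parameter is $\exp(\Theta(\beta\sqrt{m/n}/\gamma))$, up to factors polynomial in $1/\gamma$ and $\log(n/\delta)$. At the optimal capacity, a game can need as much memory as its coupling matrix while minimization needs almost linear memory.

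Our bounds match only when $d$ is large relative to $r$, and the exact tradeoff in intermediate dimensions remains open. The lower bounds extend to every loss class containing our games. The algorithm, and hence the separation, is proved only for quadratic losses.

## A Supporting Facts and Proofs for Section 3

### A.1 Supporting Facts

**Fact 1 (Meckes, 2019, Theorem 5.17).** Let $W$ be a uniformly random $h\times N$ matrix with orthonormal columns, where $N<h$. Equivalently, $W$ consists of $N$ columns of a Haar element of $SO(h)$. If $\Phi$ is $L$-Lipschitz in Frobenius norm, then $\Phi(W)-\mathbb E\Phi(W)$ is sub-Gaussian with variance proxy $O(L^2/h)$. Consequently, any $2^s$ such functions satisfy
$$\mathbb E\max_i\Phi_i(W)\le\max_i\mathbb E\Phi_i(W)+O\big(L\sqrt{s/h}\big).$$

**Fact 2 (Matrix Hoeffding; Tropp, 2012).** The mean of $n$ independent centered $d\times d$ matrices of norm at most $2$ has expected norm $O(\sqrt{\log(2d)/n})$.

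Apply Fact 2 to the coefficients of $f$, and use $|f|\le4$ on $\mathcal W\times\mathcal V$. This gives
$$\mathbb E\max_{|U|\le m}\ \sup_{\mathcal W\times\mathcal V}|F-F_{S\setminus U}|\le 8\alpha+O\big(\sqrt{\log(2d)/n}\big). \tag{2}$$

### A.2 Proof of Lemma 1

For $\sigma=\pm1$, let a record have loss $\sigma\omega_1$ with probability $\alpha/2$, and loss $0$ otherwise. Delete all nonzero records if there are at most $m$ of them, and delete nothing otherwise.

By Markov's inequality, the first case has probability at least $1/2$. In that case the law of the retained data does not depend on $\sigma$. So for some $\sigma$, with probability at least $1/4$, the first case occurs and the reference output has $\sigma\omega_1\ge0$.

Certification gives $\Pr[\sigma\hat\omega_1\ge0]\ge(1/4-\delta)/e\ge1/11$ for the actual output. The weak risk is then $\frac\alpha2\mathbb E[1+\sigma\hat\omega_1]\ge\alpha/22$. ∎

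### A.3 Proof of Theorem 1

For $\|w\|\le1/2$ and $\sigma=\pm1$, let $z(w,\sigma)$ have loss
$$\tfrac12\|\omega-w\|^2+\sigma\nu^\top(\omega-w)-\tfrac12\|\nu\|^2 .$$
On $n-m$ copies of this record the state is $((w,0),2I,-2I)$, whatever $\sigma$ is. Let $M_w$ be the law of the primal reference output on this state.

**Accuracy.** Let $\mathcal D$ be the point mass at $z(w,1)$, and delete $m$ records. Using $(w,0)$ as the comparison point shows $\triangle^w\ge\frac12\mathbb E\|\hat\omega-w\|^2$. Markov's inequality and certification give
$$M_w\{y:\|y-w\|>1/4\}\le e\cdot32\cdot10^{-4}+\delta<0.009. \tag{3}$$

**Two datasets with the same state.** Let $w_\pm=w_0\pm h$ have norm at most $1/2$, with $\|h\|\le\alpha/2$. Put $g=(2-\alpha)h/\alpha$, so $\|g\|\le1$. Let $U$ consist of $m$ records with loss $\frac12\|\omega-w_0\|^2-\frac12\|\nu-g\|^2$. Let $S_\sigma$ consist of $n-m$ copies of $z(w_\sigma,\sigma)$ followed by $U$.

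At the point $(w_0,h)$,
$$\nabla_\omega F_{S_\sigma}=(1-\alpha)(-\sigma h+\sigma h)=0,\qquad \nabla_\nu F_{S_\sigma}=-2(1-\alpha)h-\alpha(h-g)=0 .$$
The total Hessians are $\pm(1+(1-\alpha)^2)I$ for both values of $\sigma$. So $S_+$ and $S_-$ give the unlearner identical inputs, and $M_{w_+}$ and $M_{w_-}$ are $(\epsilon,\delta)$-indistinguishable from a common law.

(On this example the update of Liu et al. leaves $\omega$ at $w_0$, while retraining moves it by $\|h\|$, which can equal $\alpha/2$.)

Now let $w,w'$ have norm at most $1/2$ and $\|w-w'\|\le\alpha/\epsilon$. Divide the segment between them into $\lceil1/\epsilon\rceil$ equal parts. At most $4/\epsilon$ applications of certification give, for every event $O$,
$$M_w(O)\le e^4\big(M_{w'}(O)+4\cdot10^{-4}\big). \tag{4}$$

**A distinguishing test.** Put $t=\min\{\alpha/\epsilon,1/2\}$. Let $(w,w')$ be a uniformly random pair at distance $t$ on the sphere of radius $1/2$. This pair is exchangeable. Given $w$, we have $w-w'=2t^2w-\zeta$, where $\|\zeta\|\le t$ and the direction of $\zeta$ is uniform in $w^\perp$.

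Let $O=\{y:\langle y,w-w'\rangle>0\}$. If $\|y-w\|\le1/4$, then
$$\langle y,w-w'\rangle=\tfrac{t^2}2+2t^2\langle y-w,w\rangle-\langle y-w,\zeta\rangle\ge\tfrac{t^2}4-\langle y-w,\zeta\rangle .$$
For fixed $w$ and such a $y$, the last inner product has second moment at most $t^2/(16(d-1))$. Chebyshev's inequality and (3) yield
$$\pi:=\mathbb E\,M_w(O^c)\le0.009+\frac1{(d-1)t^2}.$$

Exchangeability gives $\mathbb E\,M_{w'}(O)\le\pi$. By (4), $1-\pi\le e^4(\pi+4\cdot10^{-4})$, so $\pi\ge0.017$. Hence $t^2\le125/(d-1)<1/4$. Thus $t=\alpha/\epsilon$, and $t\le12/\sqrt d$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 2

Write $E_I=\sum_{j\in I}E_j$. The population loss under $\mathcal D_I$ is
$$F(\omega,\nu)=\frac{\beta}{4p-k}\,\nu^\top\phi(\omega),\qquad \phi(\omega)=E_I\omega+2p(\theta_0e_\emptyset-\Gamma R^\top\omega).$$
Define orthonormal vectors
$$v_t=\binom kt^{-1/2}\sum_{K\subseteq I,\ |K|=t}e_K\qquad(0\le t\le q).$$
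A $t$-subset of $I$ contains $t$ subsets of size $t-1$, and a $(t-1)$-subset of $I$ lies in $k-t+1$ subsets of $I$ of size $t$. Hence $E_Iv_{t-1}=g_tv_t$ and $E_I^\top v_t=g_tv_{t-1}$.

The point $\omega^*=R\sum_t\theta_tv_t$ therefore satisfies $\phi(\omega^*)=0$. It lies in $\mathcal W$, because $\sum_t\theta_t^2\le\frac12+\frac14$.

Draw $S\sim\mathcal D_I^n$ and delete its last $l$ records. Let $(\hat\omega,\hat\nu)$ be the actual output, and put $\bar\omega=\mathbb E\hat\omega$. Since $F(\omega^*,\cdot)=0$, the weak risk is at least $\beta\|\phi(\bar\omega)\|/(4p)$. Thus $\|\phi(\bar\omega)\|\le4p\gamma/\beta$.

Put $y_t=\langle\bar\omega,Rv_t\rangle/\theta_t$. Then
$$\langle\phi(\bar\omega),v_0\rangle=2p\theta_0(1-y_0),\qquad \langle\phi(\bar\omega),v_t\rangle=g_t\theta_{t-1}(y_{t-1}-y_t)\quad(1\le t\le q).$$
Telescope, apply Cauchy–Schwarz, and use $g_t^2\ge tk/2$:
$$(1-y_q)^2\le\|\phi(\bar\omega)\|^2\Big(\frac{\sqrt q}{p^2}+\sum_{t=1}^q\frac{8\sqrt q}{k\sqrt t}\Big)\le\frac{16p^2\gamma^2}{\beta^2}\cdot\frac{17q}{k}\le\frac14 .$$
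So $\langle\bar\omega,Rv_q\rangle\ge1/4$.

Let $Y=\sqrt{N_0}\,\langle\hat\omega,Re_J\rangle$. Then $\mathbb EY=\langle\bar\omega,Rv_q\rangle\ge1/4$, and $\mathbb EY^2\le\mathbb E\|\hat\omega\|^2\le1$. Therefore $1/4\le1/8+\sqrt{\Pr[Y\ge1/8]}$, which gives $\Pr[Y\ge1/8]\ge1/64$.

Apply certification for each fixed $S$ and $J$, and average. The reference output passes the same test with probability at least $(1/64-10^{-3})/e>0.0053$. ∎

### B.2 Proof of Theorem 2

**Step 1: parameters.** We have $2q/\alpha\le p\le3q/\alpha$. Also $\alpha\le\gamma^2/\alpha\le u^{-2}$. Hence
$$\frac kp\le\alpha+\frac{3300q^2}{u^2}\le\frac{3301q^2}{u^2}. \tag{5}$$
For large $C_0$, this gives $p\ge2k$. Moreover,
$$\sum_{t\le q}\binom pt\le(ep/q)^q\le(3e/\alpha)^q\le d/2 .$$
So (1) holds.

**Step 2: the dataset and request.** Choose $R$ from Haar measure on the orthogonal group of $X_q$. Choose a uniform $k$-set $I\subseteq[p]$ and a uniform $q$-set $J\subseteq I$, and put $I_0=I\setminus J$. Let $m_0=\lfloor m/2\rfloor\ge m/3$.

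Draw the first $n-m_0$ records of $S$ independently from $\mathcal D_{I_0}$. Among them, let $n_0$ count the copies of $z_0$. Let $c_j$ be the number of copies of $z_j^+$ minus the number of copies of $z_j^-$. Give each of the last $m_0$ records the loss
$$-\frac{\beta}{m_0}\,\nu^\top\sum_{j\notin I_0}c_jE_j\,\omega .$$
These records cancel the sampling noise outside $I_0$, which would otherwise expose more of $R$ through the total Hessians.

We check that they are admissible with high probability. For any coefficients $a_j$ and any vector $x$,
$$\Big\|\sum_ja_jE_jx\Big\|^2=\sum_{1\le|K|\le q}\Big(\sum_{j\in K}a_jx_{K\setminus\{j\}}\Big)^2\le q\,\|x\|^2\sum_ja_j^2 .$$
So the records satisfy Assumption 1 whenever $q\sum_{j\notin I_0}c_j^2\le m_0^2$. Since $\mathbb E\sum_{j\notin I_0}c_j^2\le n$, this inequality fails with probability at most $9qn/m^2\le10^{-4}$.

The request $U_J$ consists of the last $m_0$ records and all sampled copies of $z_j^-$ with $j\in J$. Its size $l$ is independent of $(R,I,J)$, and $\mathbb E[l-m_0]\le nq/(3p)\le m/6$. Hence $\Pr[l\le m]\ge2/3$.

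Let $\mathcal G$ be the event that $l\le m$ and $q\sum_{j\notin I_0}c_j^2\le m_0^2$. On $\mathcal G$, let $\hat\omega$ be the primal actual output for $(S,U_J)$. Off $\mathcal G$, set $\hat\omega=0$.

**Step 3: the actual output correlates with $Re_J$.** Conditioning $\mathcal D_{I_0}$ to avoid $z_j^-$ for all $j\in J$ gives $\mathcal D_I$. So, given $(R,I,J,l)$, the retained sequence has law $\mathcal D_I^{\,n-l}$. In particular, given $(R,I,l)$, it is independent of $J$, and $J$ is uniform in $I$.

By Lemma 2, with probability at least $\frac23(0.0053)-10^{-4}>0.0034$, the event $\mathcal G$ holds and the reference output passes the test of that lemma. Apply certification for each fixed $(R,S,J)$ in $\mathcal G$. The actual output passes with probability at least $(0.0034-10^{-3})/e>1/2000$. Therefore
$$\mathbb E\,|\langle\hat\omega,Re_J\rangle|\ge\frac1{16000\sqrt{N_0}}. \tag{6}$$

**Step 4: what the total Hessians reveal.** Let $\mathcal F$ be generated by:

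- the set $I_0$;
- the labels ($z_0$ or $z_j^\pm$) of the first $n-m_0$ records;
- the vectors $Re_K$ for all $q$-sets $K$ that meet $I_0$.

We claim that $\mathcal F$ determines $\mathcal H_\lambda(S)$. Displaying its dependence on $R$, the empirical loss is
$$F_S^R(\omega,\nu)=\frac\beta n\,\nu^\top\Big(\sum_{j\in I_0}c_jE_j\omega+n_0(\theta_0e_\emptyset-\Gamma R^\top\omega)\Big).$$
Let $X^\circ$ be the orthogonal complement in $X_q$ of the vectors $e_K$ with $K\cap I_0\neq\emptyset$. Two rotations consistent with $\mathcal F$ have the form $R$ and $RO$, where $O$ is orthogonal and acts only on $X^\circ$.

For $j\in I_0$, the range of $E_j$ is orthogonal to $X^\circ$. Also $O$ commutes with $\Gamma$, and every $E_j$ vanishes on $X_q$. These facts give
$$F_S^{RO}(\omega,\nu)=F_S^R(\omega,O\nu)=F_S^R(RO^\top R^\top\omega,\nu).$$

Orthogonal substitutions preserve the domains and the regularizer. A substitution in $\nu$ leaves the primal saddle coordinate and $\mathtt D_{\omega\omega}$ unchanged. A substitution in $\omega$ leaves the dual saddle coordinate and $\mathtt D_{\nu\nu}$ unchanged. So $R$ and $RO$ give the same $\mathcal H_\lambda(S)$, proving the claim.

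**Step 5: what $s$ further bits reveal.** Condition on $\mathcal F$. The set $J$ is uniform among the $N=\binom{p-k+q}{q}$ many $q$-sets disjoint from $I_0$. It is independent of $R$ and of the learner's coins.

The $N$ vectors $Re_J$ are the columns $W_J$ of a uniform orthonormal frame $W$ in the known subspace $RX^\circ$. By (1), this subspace has dimension $h\ge d/2+N$.

For each $J$, the request $U_J$ and the event $\mathcal G$ are determined by $\mathcal F$. For a string $\mathsf t\in\{0,1\}^s$, let $\omega_{\mathsf t,J}$ be the primal output on request $U_J$ and state $(\mathcal H_\lambda(S),\mathsf t)$. Set it to $0$ if $\mathcal G$ fails. By Step 4, its law does not depend on $W$. Define
$$\Phi_{\mathsf t}(W)=\frac1N\sum_J\mathbb E_{\text{unlearner}}|\langle\omega_{\mathsf t,J},W_J\rangle| .$$

Since $\|\omega_{\mathsf t,J}\|\le1$, this function is $N^{-1/2}$-Lipschitz in Frobenius norm, and its mean is at most $h^{-1/2}$. Whichever string the learner chooses, Fact 1 gives
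$$\mathbb E\big[\,|\langle\hat\omega,Re_J\rangle|\ \big|\ \mathcal F\big]\le\mathbb E\max_{\mathsf t}\Phi_{\mathsf t}(W)\le\sqrt{2/d}\,\Big(1+O\big(\sqrt{s/N}\big)\Big).$$
Together with (6), this yields $1+s/N\ge c_1d/N_0$ for an absolute constant $c_1\in(0,1]$.

**Step 6: conclusion.** By (1) and (5),
$$\frac d{N_0}\ge\frac N{N_0}=\prod_{i=0}^{q-1}\frac{p-k+q-i}{k-i}\ge\Big(\frac p{2k}\Big)^q\ge\Big(\frac{u^2}{6602q^2}\Big)^q .$$
Take $C_0^2=13204/c_1$. Since $u/q\ge C_0$, we get $c_1d/N_0\ge2$. Hence
$$s\ge\frac{c_1}2\,d\,\frac N{N_0}\ge d\Big(\frac{u}{C_0q}\Big)^{2q}.\qquad∎$$

## C Proofs for Section 5

### C.1 Proof of Theorem 3

The definitions and $\alpha\le\gamma$ give
$$\frac1\gamma\le\eta\tau\le\frac2\gamma,\qquad \tau\le\frac{24}{\gamma^2},\qquad \eta^2\beta^2\tau\le2+2u,\qquad \alpha\tau\le48+2u. \tag{7}$$
Fix $S$ and $U$, and write $S'=S\setminus U$.

**Certification.** Each run survives with probability at least $(1-\alpha)^{2\tau}\ge e^{-4\alpha\tau}$. The expected number of survivors is therefore at least $2K_0+8\log(1/\delta)$. By the Chernoff bound, fewer than $K_0$ survive with probability at most $\delta e^{-K_0/4}\le\min\{\delta,\gamma\}$.

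Conditional on which runs survive, the survivors are independent runs on $S'$. When at least $K_0$ survive, the output thus has exactly the reference law. This proves (a). For (b), it remains to analyze $K_0$ independent runs on $S'$.

**Second moment of a run.** Fix $\xi\in[0,3]^2$ and write $G^\xi(x;z)=M_zx+(a,b)$. The symmetric part $H_z$ of $M_z$ satisfies $0\preceq H_z\preceq4I$. The skew part has norm at most $\beta$, so $\|M_z\|\le5$.

One step maps $x$ to $\Psi x+c$. Here $\Psi=I-\eta M'+\eta^2M'M$, the matrices $M,M'$ come from independent uniform records of $S'$, and $\|c\|\le2\eta$.

Let $\bar H=\mathbb EH_z$. For a fixed $x$, both $\mathbb E\|Mx\|^2$ and $\mathbb E\|M^\top x\|^2$ are at most
$$A:=8\langle x,\bar Hx\rangle+2\beta^2\|x\|^2 .$$
Expanding the square and using $\eta\le1/24$,
$$\begin{aligned}
\mathbb E\|\Psi x\|^2&=\|x\|^2-2\eta\langle x,\bar Hx\rangle+2\eta^2\,\mathbb E\langle M'^\top x,Mx\rangle+\eta^2\,\mathbb E\|M'x-\eta M'Mx\|^2\\
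&\le\|x\|^2-2\eta\langle x,\bar Hx\rangle+6\eta^2A\\
&\le(1+12\eta^2\beta^2)\|x\|^2 .
\end{aligned}$$
Only the coupling contributes to this growth. Minkowski's inequality gives $(\mathbb E\|x_t\|^2)^{1/2}\le2\eta\tau\,e^{6\eta^2\beta^2\tau}$ for $t\le\tau$. Since $\|y_t\|\le2\|x_t\|+1$, (7) implies
$$\mathbb E\Big\|\frac1\tau\sum_{t<\tau}y_t\Big\|^2=O(\gamma^{-2}e^{24u}). \tag{8}$$

**Mean of a run.** Each update is affine and uses a fresh position. So the mean iterates follow the same recursion with the averaged operator $G^\xi_{S'}$, which we abbreviate to $G$. From now on, $x_t,y_t$ denote these means. Put $\bar x(\xi)=\frac1\tau\sum_{t<\tau}y_t$.

Direct expansion gives
$$\|x_{t+1}\|^2=\|x_t\|^2-2\eta\langle G(y_t),y_t\rangle+\eta^2\big(\|G(y_t)-G(x_t)\|^2-\|G(x_t)\|^2\big). \tag{9}$$
The last term is nonpositive, because $\|G(y_t)-G(x_t)\|\le5\eta\|G(x_t)\|$.

The function $y\mapsto\langle G(y),y\rangle$ is convex, and $x_\tau=-\eta\tau G(\bar x)$. Summing (9) and applying Jensen's inequality gives $2\langle G(\bar x),\bar x\rangle\le-\eta\tau\|G(\bar x)\|^2$. Therefore
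$$\langle G(\bar x),\bar x\rangle\le0,\qquad \|G(\bar x)\|\le2\gamma\|\bar x\|. \tag{10}$$

Write $\bar x=(\bar x_1,\bar x_2)$ for its primal and dual blocks. For any $x'=(\omega',\nu')\in\mathcal W\times\mathcal V$, convexity-concavity and (10) give
$$\begin{aligned}
F_{S'}(\bar x_1,\nu')-F_{S'}(\omega',\bar x_2)&\le\langle G(\bar x),\bar x-x'\rangle+\sum_{i=1}^2\xi_i\|\bar x_i\|(1-\|\bar x_i\|)\\
&\le3\gamma\|\bar x\|+V(\xi,\bar x).
\end{aligned} \tag{11}$$

**Existence of good multipliers.** Consider the map that sends each $\xi_i$ to $\xi_i+\|\bar x_i(\xi)\|-1$, clipped to $[0,3]$. By Brouwer's theorem it has a fixed point $\xi^*$. There, $\|\bar x_i\|<1$ implies $\xi_i^*=0$, and $\|\bar x_i\|>1$ implies $\xi_i^*=3$.

Suppose the larger block norm were $\varrho>1$. The first inequality of (10) would give $3\varrho^2\le\sum_i\xi_i^*\|\bar x_i\|^2\le2\varrho$, which is impossible. Hence $V(\xi^*,\bar x(\xi^*))=0$.

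Applying (9) to the linear part of $G$ shows that the mean step matrix has norm at most $1$. Thus $\|x_t\|\le2\eta\tau\le4/\gamma$. The mean step matrix and offset are $O(\eta)$-Lipschitz in $\xi$. Summing over $\tau$ steps shows that $\bar x(\xi)$ is $O(\gamma^{-2})$-Lipschitz. Since $V$ is $O(1)$-Lipschitz, the grid point $\xi$ nearest to $\xi^*$ has $V(\xi,\bar x(\xi))=O(\gamma)$.

**Risk.** Let $\Delta=\max_{\xi\in\Xi}\|\hat x(\xi)-\bar x(\xi)\|$. By (8), $|\Xi|=O(\gamma^{-6})$ and the rounding accuracy,
$$\mathbb E\Delta\le\gamma+O\Big(\sqrt{\gamma^{-8}e^{24u}/K_0}\Big)=O(\gamma).$$
The selection rule gives $V(\hat\xi,\bar x(\hat\xi))=O(\gamma+\Delta)$. The projected output is within $\Delta+V(\hat\xi,\bar x(\hat\xi))$ of $\bar x(\hat\xi)$.

If $\Delta\le1$, both points lie in a ball of constant radius, where the loss is $O(1)$-Lipschitz. Then (11) bounds the duality gap of the output on $F_{S'}$ by $O(\gamma+\Delta)$. If $\Delta>1$, the same bound holds because the gap is $O(1)$ on $\mathcal W\times\mathcal V$. Taking expectations and applying (2) proves (b).

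**Memory.** Every step matrix has norm at most $e^{7\eta}$, so every stored vector has norm $e^{O(1/\gamma)}$. A point of a $\gamma$-net of that ball takes $O(d/\gamma)$ bits. One run thus takes $O(\gamma^{-7}d+\gamma^{-2}\log n)$ bits. By (7), $K_1=O(\gamma^{-10}e^{32u}\log(2/\delta))$. This proves (c). ∎

### C.2 Proof of Theorem 4

Let $\alpha_*=\min\{\gamma,(\gamma\log r/\beta)^2\}$, so $\alpha_*\ge\gamma^2$.

For achievability, apply Theorem 3 with $c\gamma$ in place of $\gamma$ and with $m=\lfloor c'\alpha_*n\rfloor$. First choose $c$ small, so that the risk is at most $\gamma$ for large $C$. Then choose $c'\le c$ small, so that the exponential factor in Theorem 3(c) is at most $\sqrt r$. For large $C$, the remaining factors total at most $d\sqrt r$, and $m=\Omega(\alpha_*n)$.

For the converse, Lemma 1 settles the case $\beta=0$. Otherwise put $q=\lceil\log r\rceil$ and $m=\lceil(eC_0\gamma q/\beta)^2n\rceil$. If $m>\gamma n$, then $\alpha_*=\Omega(\gamma)$, and Lemma 1 again suffices.

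If $m\le\gamma n$, then $u\ge eC_0q$ and $\alpha\ge\gamma^2q^2$. For large $C$, the hypotheses give $d\ge(17/\alpha)^q$ and $m\ge300\sqrt{qn}$. By Theorem 2, serving $m$ deletions needs at least $e^{2q}d>rd$ bits. A scheme for more deletions also serves $m$, so the capacity is below $m=O(\alpha_*n)$. ∎

### C.3 Proof of Corollary 1

Part (a) is Theorem 3 with $\beta=0$, since $\gamma^{-17}\le d^{17/q}$ and $\sqrt{\log(2d)/n}=o(\gamma)$.

For (b), apply Theorem 2 with $c\gamma$ in place of $\gamma$. Here $\alpha=\gamma$, $u=1/(c\sqrt\gamma)$ and $m/\sqrt n=\gamma^{-1/2}$, so its hypotheses hold for small $\gamma$. It gives
$$s\ge d\,(C_0^2c^2q^2\gamma)^{-q}=\frac{d^2}{(17\,C_0^2c^2q^2)^{q}}.\qquad∎$$
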